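# Conjugate Duality and Almost Sure Terminal Constraints in Optimal Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Introduction

The subject of this paper is Bismut's duality theorem for convex problems of stochastic control [7, Theorem IV-2]. That theorem yields a necessary condition of optimality only if there is no duality gap and the dual problem has a solution. Both properties can fail when the terminal state is constrained almost surely, because the attainable terminal states need not form a closed set in $L^2$.

We obtain both properties from an assumption on the Lagrangian, with no qualification on the endpoint functional beyond feasibility. To do so we take the dual arcs on the half-open interval $[0,T[$. The transversality condition becomes a condition as $t\uparrow T$, tested on feasible arcs. Throughout, the horizon is deterministic and the state is driven by a Brownian motion, in a general filtration. There are three results.

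(a) Suppose that the convex Lagrangian has an integrable affine minorant, and grows at most quadratically along a linear control system. The coefficients of this system may be random, and must satisfy an algebraic *chain condition*. Then, for every convex endpoint functional giving a finite infimum, there is no gap, the dual problem has a solution, and an arc is optimal if and only if it has a coextremal (Theorem IV-1). The control need not act on the diffusion.

(b) Suppose that the Lagrangian has quadratic growth on an affine domain with a fixed direction. We find the necessary and sufficient condition on that direction for the conclusions of (a) to hold in all such problems (Theorem IV-2). It is weaker than controllability, and can be decided by linear algebra.

(c) For nonlinear $C^1$ systems having an unconstrained control component that satisfies the chain condition uniformly, we extend the first-order Pontryagin principle of [7, Theorem V-1] to arbitrary terminal costs and constraints. The principle is in normal form and the adjoint process is unique (Theorem V-1). With compact controls alone, even an abnormal principle can fail (Example V-1).

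For deterministic problems, controllability removes the endpoint qualification, as follows from Rockafellar [21]. The general stochastic results known to us are of two kinds. Some allow finitely many constraints in expectation, as in Peng [19]. Others allow almost sure constraints but require the control to produce every diffusion coefficient, as in Ji and Zhou [13] and Bi, Sun and Xiong [6]. This is the setting of exact controllability [20]. Without that requirement, the closest results concern special models with quadratic or power costs [2, 4, 5], where processes singular at $T$ already appear. The recent duality theorems of [1] and [3] treat, respectively, discrete time under qualification conditions and Lipschitz terminal costs.

Several of our tools are borrowed. The perturbation scheme is that of [7, 21]. Completing a space of adjoint states for an observation norm is the method of Lions [16]. For constant coefficients, the subspaces of Section 4 are dual to those used for approximate controllability in [8, 12]; see also [9]. Our basic estimate uses an interpolation in the manner of Kohn [14] and Norris [18], and the iteration on dyadic intervals in Section 5 follows [15].

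## 1. Notations

$(\Omega,\mathscr F,P)$ is a complete probability space with a complete right-continuous filtration $\{\mathscr F_t\}$, and $w$ is an $m$-dimensional Brownian motion for this filtration. $T>0$ is a constant and $V$ is a Euclidean space of dimension $n$. Processes are progressively measurable, and relations between integrands hold $dP\otimes dt$ a.e. We usually omit the arguments $(\omega,t)$.

$L_2^t$ is the space of square-integrable $\mathscr F_t$-measurable variables. $L_{22}$ is the space of processes square-integrable for $dP\otimes dt$. Both norms are written $\|\cdot\|$. The letter $c$ denotes a constant which may change from line to line. For a subspace $N$ of $V$ we put $\hat N=N\times N\times N^m$.

$R_1$ is the space of $V$-valued processes
$$x_t=x_0+\int_0^t\dot x\,d\tau+\int_0^tH\cdot dw,$$
with $x_0\in L_2^0$, $E(\int_0^T|\dot x|\,dt)^2<\infty$ and $H\in L_{22}$. This is the primal space of [7] when $W_1=\{0\}$.

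$\mathscr P$ is the space of right-continuous $V$-valued processes
$$p_t=p_0+\int_0^t\dot p\,d\tau+\int_0^tH'\cdot dw+M_t,$$
with $p_0\in L_2^0$, with $\dot p,H'\in L_{22}$, and with $M$ a square-integrable martingale, null at $0$ and orthogonal to $w$. $\mathscr P^-$ is the space of processes on $[0,T[$ which have this form on every $[0,t]$, $t<T$. We use the same spaces on subintervals, and we write
$$\hat x=(x,\dot x,H),\qquad \check p=(\dot p,p,H').$$

**PROPOSITION I-1.** (a) *For $x\in R_1$, $p\in\mathscr P$ and $s\le t$,*
$$E\int_s^t\langle\check p,\hat x\rangle\,d\tau=E\langle p_t,x_t\rangle-E\langle p_s,x_s\rangle.\tag{1.1}$$

(b) *Let $A$ and $C$ be bounded processes of linear maps from $V$ into $V$ and $V^m$. For $a\in L_{22}$ and $\eta\in L_2^T$, exactly one $p\in\mathscr P$ satisfies*
$$\dot p+A^*p+C^*H'=a,\qquad p_T=\eta.\tag{1.2}$$

Part (a) follows from [7, Proposition I-1]. For part (b), see [11, Section 5].

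## 2. The Problem of Control

### A. Preliminaries

A *linear system* is a family $(A,B,C,D)$ of bounded matrix processes. For an $\mathbb R^d$-valued $v\in L_{22}$, we denote by $x^v$ the solution of
$$dx=(Ax+Bv)\,dt+(Cx+Dv)\cdot dw,\qquad x_0=0.$$
We put $G(\xi,v)=(\xi,\,A\xi+Bv,\,C\xi+Dv)$. Thus $\hat x^v=G(x^v,v)$, and
$$G^*\check p=(\dot p+A^*p+C^*H',\ B^*p+D^*H').$$

**DEFINITION II-1.** The system satisfies the *chain condition* if $V$ has an orthonormal basis $e_1,\dots,e_n$ with the following property. Let $V_i$ be the span of $e_1,\dots,e_i$, and $V_0=\{0\}$. For each $i$ there are a constant vector $\xi_i\in V_{i-1}$ and a bounded process $v_i$ such that
$$A\xi_i+Bv_i-e_i\in V_{i-1},\qquad C\xi_i+Dv_i\in V_{i-1}^m.\tag{2.1}$$

**EXAMPLE II-1.** The condition holds in each of the following cases.

(i) $D=0$ and $BB^*$ is uniformly positive definite, $A$ and $C$ being arbitrary.

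(ii) $C=D=0$, and $(A,B)$ is a constant pair satisfying Kalman's rank condition.

(iii) $x=(x^1,x^2)$ with $x^1,x^2\in\mathbb R^d$, and, with arbitrary bounded random matrices,
$$dx^1=(x^2+A_1x^1)\,dt+C_1x^1\cdot dw,\qquad dx^2=(v+A_2x)\,dt+C_2x\cdot dw.$$
Here one lists the coordinates of $x^2$ first.

Let $L$ be a normal convex integrand on $\hat V$, with values in $]-\infty,+\infty]$ and conjugate $L^*$. Let $l$ be any convex function from $L_2^0\times L_2^T$ into $]-\infty,+\infty]$. We write $l(x)$ for $l(x_0,x_T)$.

**ASSUMPTION II-1.** *There are an integrable process $\alpha_0$ and a process $\pi^0=(\pi^0_1,\pi^0_2,\pi^0_3)\in L_{22}$, with $E\sup_t|\pi_2^0|^2<\infty$, such that $L(z)\ge\langle\pi^0,z\rangle-\alpha_0$ for all $z$.*

**ASSUMPTION II-2.** *There are a linear system satisfying the chain condition, an arc $x^\circ\in R_1$ with $l(x^\circ)<\infty$, an integrable process $\alpha$ and a constant $k$ such that, for all $(\xi,v)$,*
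$$L\big(\hat x^\circ+G(\xi,v)\big)\le\alpha+k(|\xi|^2+|v|^2).\tag{2.2}$$

In the other directions $L$ may take the value $+\infty$, so further, constrained, controls are allowed. The function $l$ may be the indicator of a single point.

### B. The Problem and Its Dual

**DEFINITION II-2.** The problem of control is the minimization on $R_1$ of
$$\Phi(x)=l(x)+E\int_0^TL(\hat x)\,dt.$$
The set of arcs with $\Phi(x)<\infty$ is denoted by $\mathscr D$.

By Assumption II-1, $\Phi$ is well defined, and $L(\hat x)$ is integrable for $x\in\mathscr D$. For $p\in\mathscr P^-$ and $x\in R_1$ we put
$$\Delta(p,x)=\liminf_{t\uparrow T}E\langle p_t,x_t\rangle-E\langle p_0,x_0\rangle=\liminf_{t\uparrow T}E\int_0^t\langle\check p,\hat x\rangle\,d\tau.\tag{2.3}$$

**DEFINITION II-3.** The dual problem is the minimization on $\mathscr P^-$ of
$$\Psi(p)=E\int_0^T\big[L^*(\check p)-\langle\check p,\hat x^\circ\rangle\big]dt+\sup_{x\in\mathscr D}\big\{-\Delta(p,x-x^\circ)-l(x)\big\}.\tag{2.4}$$

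The integrand is at least $-L(\hat x^\circ)$ and the supremum is at least $-l(x^\circ)$, so $\Psi$ is well defined and never $-\infty$. If $p\in\mathscr P$, the terms in $x^\circ$ cancel by (1.1). Then $\Psi(p)$ is the dual functional of [7], computed after setting $l=+\infty$ off the endpoints of feasible arcs.

## 3. Perturbation Methods

In this section the linear system satisfies the chain condition, and $\kappa=2^{2n+1}$.

**PROPOSITION III-1.** *For $0\le s<t\le T$ and every $p\in\mathscr P$ on $[s,t]$,*
$$(t-s)^\kappa E|p_s|^2+E\int_s^t(t-\tau)^\kappa\big(|\check p|^2d\tau+d[M]\big)\le c\,E\int_s^t|G^*\check p|^2d\tau.\tag{3.1}$$
*The constant depends only on $T$, on the dimensions, and on bounds for $A,B,C,D,\xi_i,v_i$.*

*Proof.* Put $\rho(\tau)=(t-\tau)/T\le1$. Let $p^i=\langle p,e_i\rangle$, and let $\mu^i$ be its martingale part. Write $G^*\check p=(a,b)$ and $J=E\int_s^t(|a|^2+|b|^2)\,d\tau$. For $\gamma\ge0$ define
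$$P_i(\gamma)=\sum_{j\le i}E\int_s^t\rho^\gamma|p^j|^2d\tau,\qquad Q_i(\gamma)=\sum_{j\le i}\Big(\rho(s)^\gamma E|p^j_s|^2+E\int_s^t\rho^\gamma d[\mu^j]\Big),$$
and
$$X_i(\gamma)=J+P_i(\gamma)+Q_i(\gamma),\qquad \Theta=X_n(\kappa).$$
These quantities are finite and nonincreasing in $\gamma$. Since $M$ is orthogonal to $w$, $Q_i(\gamma)$ dominates $E\int\rho^\gamma|\langle H',e_j\rangle|^2d\tau$ for $j\le i$. Since $\dot p=a-A^*p-C^*H'$, we also have $E\int\rho^\kappa|\dot p|^2d\tau\le c\Theta$. It is therefore enough to prove that $\Theta\le cJ$.

Put $\gamma'=2\gamma-2-\kappa$, and suppose that $\gamma'\ge0$. We will apply the Schwarz inequality through
$$\rho^\gamma\le\rho^{\gamma-1}=\rho^{\gamma'/2}\rho^{\kappa/2}.$$
In particular, $P_i(\gamma)\le P_i(\gamma')^{1/2}\Theta^{1/2}$. Note also that $J\le J^{1/2}\Theta^{1/2}$.

Ito's formula for $\rho^\gamma|p^j|^2$ gives
$$Q_i(\gamma)=\sum_{j\le i}E\int_s^tp^j\Big(\frac\gamma T\rho^{\gamma-1}p^j-2\rho^\gamma\dot p^j\Big)d\tau\le cP_i(\gamma')^{1/2}\Theta^{1/2}.$$
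Hence
$$X_i(\gamma)\le c\,\big(J+P_i(\gamma')\big)^{1/2}\Theta^{1/2}.\tag{3.2}$$

Next, let $\chi=\langle p,\xi_i\rangle$, which is a fixed linear combination of $p^1,\dots,p^{i-1}$. We have
$$\langle a,\xi_i\rangle+\langle b,v_i\rangle=\dot\chi+\langle p,A\xi_i+Bv_i\rangle+\langle H',C\xi_i+Dv_i\rangle.$$
By (2.1), this reads $p^i=g-\dot\chi$, where
$$|g|\le c\Big(|a|+|b|+\sum_{j<i}\big(|p^j|+|\langle H',e_j\rangle|\big)\Big).$$
Thus $E\int\rho^\gamma p^ig\,d\tau\le cX_{i-1}(\gamma')^{1/2}\Theta^{1/2}$. Ito's formula for $\rho^\gamma p^i\chi$ gives
$$-E\int_s^t\rho^\gamma p^i\dot\chi\,d\tau=\rho(s)^\gamma E(p^i_s\chi_s)+E\int_s^t\chi\Big(\rho^\gamma\dot p^i-\frac\gamma T\rho^{\gamma-1}p^i\Big)d\tau+E\int_s^t\rho^\gamma d[p^i,\chi].$$
Each of the three terms has the same bound, the last one by the Kunita–Watanabe inequality. Therefore
$$J+P_i(\gamma)\le c\,X_{i-1}(\gamma')^{1/2}\Theta^{1/2}.\tag{3.3}$$

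From (3.2) and (3.3),
$$X_i(\gamma)\le c\,X_{i-1}(\gamma'')^{1/4}\Theta^{3/4}$$
whenever $\gamma''\ge0$. Starting from $\kappa$, the $j$-th iterate of $\gamma\mapsto\gamma'$ is $\kappa+2-2^{j+1}$, which is positive for $j\le2n$. As $X_0=J$, we obtain $\Theta\le cJ^\theta\Theta^{1-\theta}$ with $\theta=4^{-n}$. Hence $\Theta\le cJ$. ∎

**PROPOSITION III-2.** *Let $s<t$, let $z\in L_2^s$, and let $\zeta$ be a $\hat V$-valued process such that*
$$S=(t-s)^{-\kappa}E|z|^2+E\int_s^t(t-\tau)^{-\kappa}|\zeta|^2d\tau<\infty.$$
*Then there are $\delta\in R_1$ and $(\xi,v)\in L_{22}$ on $[s,t]$ with*
$$\delta_s=z,\qquad\delta_t=0,\qquad\hat\delta+\zeta=G(\xi,v),\qquad\|(\xi,v)\|^2\le cS.$$

*Proof.* By (3.1), for every $p\in\mathscr P$,
$$\Big|E\int_s^t\langle\check p,\zeta\rangle\,d\tau-E\langle p_s,z\rangle\Big|\le cS^{1/2}\|G^*\check p\|.$$
The Hahn–Banach and Riesz theorems give $(\xi,v)$, with the stated bound, such that
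$$E\int_s^t\langle\check p,G(\xi,v)-\zeta\rangle\,d\tau+E\langle p_s,z\rangle=0\qquad(p\in\mathscr P).$$
Write $G(\xi,v)-\zeta=(X,Y,H)$, and put $\delta=z+\int_s^\cdot Y\,d\tau+\int_s^\cdot H\cdot dw$. By (1.1),
$$E\int_s^t\langle\dot p,X-\delta\rangle\,d\tau+E\langle p_t,\delta_t\rangle=0.$$
By Proposition I-1(b), the pair $(\dot p,p_t)$ is arbitrary in $L_{22}\times L_2^t$. Hence $X=\delta$ and $\delta_t=0$. ∎

The next result plays the part of the lemma of du Bois-Reymond.

**PROPOSITION III-3.** *Let $(a,b)\in L_{22}$, and suppose that*
$$E\int_0^T\big(\langle a,x^v\rangle+\langle b,v\rangle\big)dt=0\quad\text{whenever }x^v_T=0.$$
*Then exactly one $p\in\mathscr P^-$ satisfies $G^*\check p=(a,b)$.*

*Proof.* For $\eta\in L_2^T$ let $p^\eta$ solve (1.2), and write $G^*\check p^\eta=(a,b^\eta)$. By (1.1),
$$E\langle\eta,x_T^v\rangle=E\int_0^T\big(\langle a,x^v\rangle+\langle b^\eta,v\rangle\big)dt.\tag{3.4}$$
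The processes $b^\eta$ form an affine subspace of $L_{22}$. By (3.4), $v$ is orthogonal to its direction if and only if $x^v_T=0$. For such $v$, the hypothesis and (3.4) show that $v$ is orthogonal to $b-b^\eta$. Thus $b$ is the limit in $L_{22}$ of a sequence $b^{\eta_j}$.

Apply (3.1) to the differences $p^{\eta_j}-p^{\eta_k}$. The components $(p_0,\dot p,H',M)$ of $p^{\eta_j}$ converge in mean square on every $[0,t]$, $t<T$, and the limit is the required $p$. Uniqueness follows from (3.1) on the intervals $[0,t]$. ∎

**THEOREM III-1.** *Let Assumptions II-1 and II-2 hold, and let $\inf\Phi>-\infty$. Then there is $p\in\mathscr P^-$, with $E\int_0^T(T-t)^\kappa|\check p|^2dt<\infty$, such that*
$$l(x)+E\int_0^TL(\hat x+\zeta)\,dt\ \ge\ \inf\Phi+E\int_0^T\langle\check p,\zeta\rangle\,dt\tag{3.5}$$
*for every $x\in\mathscr D$ and every $\zeta\in L_{22}$ which vanishes after some constant time $t<T$.*

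*Proof.* Let $\mathscr Y$ be the Hilbert space of $\hat V$-valued processes with
$$\|\zeta\|_{\mathscr Y}^2=E\int_0^T(T-t)^{-\kappa}|\zeta|^2dt<\infty.$$
On $\mathscr Y$ define the convex function
$$\varphi(\zeta)=\inf_{x\in R_1}\Big\{l(x)+E\int_0^TL(\hat x+\zeta)\,dt\Big\}.$$
Given $\zeta$, take $\delta$ from Proposition III-2 on $[0,T]$, with $z=0$. The arc $x^\circ+\delta$ has the same endpoints as $x^\circ$. By (2.2),
$$\varphi(\zeta)\le l(x^\circ)+E\int_0^T\alpha\,dt+c\|\zeta\|^2_{\mathscr Y}.$$
Since $\varphi(0)=\inf\Phi$ is finite, $\varphi$ is finite and continuous. It therefore has a subgradient at $0$. This is a process $\pi$, with $E\int_0^T(T-t)^\kappa|\pi|^2dt<\infty$, such that
$$l(x)+E\int_0^TL(\hat x+\zeta)\,dt\ge\inf\Phi+E\int_0^T\langle\pi,\zeta\rangle\,dt\qquad(x\in R_1,\ \zeta\in\mathscr Y).\tag{3.6}$$

Fix $t<T$. Let $\delta\in R_1$ satisfy $\dot\delta\in L_{22}$, $\delta_0=0$, and $\delta=0$ on $[t,T]$. In (3.6) take $x=x^\circ-\lambda\delta$ and $\zeta=\lambda\hat\delta$, with $\lambda\in\mathbb R$. The left side does not depend on $\lambda$, so
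$$E\int_0^t\langle\pi,\hat\delta\rangle\,d\tau=0.$$
Now apply Proposition III-3 on $[0,t]$ to the system whose control is $(\dot x,H)$. For this system $G$ is the identity and the chain condition holds. We find that $\pi=\check p$ on $[0,t[$. By uniqueness, these arcs agree as $t$ varies, and they define $p\in\mathscr P^-$. ∎

## 4. Duality of Infima

**DEFINITION IV-1.** The arcs $x\in\mathscr D$ and $p\in\mathscr P^-$ are *coextremal* if
$$(\dot p,p,H')\in\partial L(x,\dot x,H)\qquad dP\otimes dt\text{ a.e.},\tag{4.1}$$
$$l(x')-l(x)+\Delta(p,x'-x)\ge0\qquad\text{for all }x'\in\mathscr D.\tag{4.2}$$

Condition (4.1) is that of [7]. If $p\in\mathscr P$, (4.2) says that $(p_0,-p_T)$ is a subgradient of $l$ relative to the feasible endpoints.

**PROPOSITION IV-1.** *Let Assumption II-1 hold, and let $x^\circ\in\mathscr D$. For $x\in R_1$ and $p\in\mathscr P^-$ we have $\Phi(x)+\Psi(p)\ge0$, with equality if and only if $x$ and $p$ are coextremal.*

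*Proof.* We may suppose that $x\in\mathscr D$. Let first $\Psi(p)<\infty$. For $x'\in\mathscr D$,
$$\langle\check p,\hat x'-\hat x^\circ\rangle\le L(\hat x')+L^*(\check p)-\langle\check p,\hat x^\circ\rangle,$$
and the right side is integrable. By (2.3), the integral of the left side is $\Delta(p,x'-x^\circ)$. This is not $-\infty$, because the supremum in (2.4) is finite. The left side is thus integrable, and
$$\Delta(p,x'-x)=\Delta(p,x'-x^\circ)-\Delta(p,x-x^\circ).$$
It follows that
$$\Phi(x)+\Psi(p)=E\int_0^T\big[L(\hat x)+L^*(\check p)-\langle\check p,\hat x\rangle\big]dt+\sup_{x'\in\mathscr D}\big\{l(x)-l(x')-\Delta(p,x'-x)\big\}.$$
Both terms are nonnegative. The first vanishes exactly under (4.1), and the second exactly under (4.2).

It remains to check that coextremality implies $\Psi(p)<\infty$. By (4.1), $\langle\check p,\hat x'-\hat x\rangle\le L(\hat x')-L(\hat x)$ for $x'\in\mathscr D$. By (4.2), the integral of the left side is not $-\infty$, so the left side is integrable. The integrand in (2.4) equals $-L(\hat x)-\langle\check p,\hat x^\circ-\hat x\rangle$, which is therefore integrable. By (4.2), the supremum in (2.4) is attained at $x$, and is finite. ∎

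**THEOREM IV-1.** *Let Assumptions II-1 and II-2 hold, and let $\inf\Phi>-\infty$. Then the dual problem has a solution, and*
$$\inf_{R_1}\Phi=-\min_{\mathscr P^-}\Psi.\tag{4.3}$$
*For $x\in R_1$ and $p\in\mathscr P^-$, the following are equivalent:*

(a) *$x$ and $p$ are coextremal;*

(b) *$x$ minimizes $\Phi$ and $p$ minimizes $\Psi$;*

(c) *$\Phi(x)=-\Psi(p)$.*

*In particular, an arc is optimal if and only if it has a coextremal.*

*Proof.* Take $p$ satisfying (3.5), and let $x\in\mathscr D$ and $t<T$. For a normal integrand, the infimum of the integral over a decomposable space equals the integral of the infimum, provided the integral is not identically $+\infty$ [22, Theorem 14.60]. Apply this in (3.5), with $\zeta$ ranging over $L_{22}$ on $[0,t]$. We get
$$E\int_0^t\big[L^*(\check p)-\langle\check p,\hat x\rangle\big]d\tau\le l(x)+E\int_t^TL(\hat x)\,d\tau-\inf\Phi.$$
Equivalently,
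$$E\int_0^t\big[L^*(\check p)-\langle\check p,\hat x^\circ\rangle\big]d\tau-E\int_0^t\langle\check p,\hat x-\hat x^\circ\rangle\,d\tau-l(x)\le E\int_t^TL(\hat x)\,d\tau-\inf\Phi.$$
Let $t\uparrow T$. The first integral converges by monotone convergence, and the choice $x=x^\circ$ shows that its limit is finite. Taking the upper limit in $t$, and then the supremum in $x$, gives $\Psi(p)\le-\inf\Phi$. All the assertions now follow from Proposition IV-1. ∎

Assumption II-2 entered this proof only through (3.5). We now determine exactly when the conclusions hold for linear dynamics with constant coefficients.

Let $\Gamma$ be a subspace of $\hat V$. A problem is *of type* $\Gamma$ if it satisfies Assumption II-1 and there are $x^\circ\in R_1$ with $l(x^\circ)<\infty$, an integrable $\alpha$ and a constant $k$ such that
$$L(\hat x^\circ+z)\le\alpha+k|z|^2\quad(z\in\Gamma),\qquad L(\hat x^\circ+z)=+\infty\quad(z\notin\Gamma).$$
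The costs may be random and nonsmooth. Define $N_0=\{0\}$ and
$$N_i=\{y:\ (\xi,y,H)\in\Gamma\text{ for some }\xi\in N_{i-1},\ H\in N_{i-1}^m\}.\tag{4.4}$$
These subspaces increase, so they are constant from $i=n$ on. We put $N=N_n$.

**THEOREM IV-2.** *The following assertions are equivalent.*

(a) *For every $\xi\in N$ there is $(y,H)\in N\times N^m$ with $(\xi,y,H)\in\Gamma$.*

(b) *The conclusions of Theorem IV-1 hold for every problem of type $\Gamma$ with a finite infimum.*

(c) *In every problem of type $\Gamma$ with both endpoints fixed, each optimal arc satisfies (4.1) for some $p\in\mathscr P^-$.*

*Proof.* Let $\Pi$ be the orthogonal projection on $N^\perp$, and let $F=\Gamma+\hat N$. If $(\xi,y,H)\in F$, $\Pi\xi=0$ and $\Pi H=0$, then $\Pi y=0$ by (4.4). There are therefore linear maps $\Lambda_1:N^\perp\to N^\perp$ and $\Lambda_2:(N^\perp)^m\to N^\perp$ with
$$\Pi y=\Lambda_1\Pi\xi+\Lambda_2\Pi H\qquad\text{on }F.\tag{4.5}$$
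If $\hat x\in\Gamma$ and $x_T=0$, then $\Pi x$ solves a homogeneous linear backward equation with terminal value $0$. By Proposition I-1(b), $\Pi x=0$. Thus
$$\hat x\in\Gamma,\ x_T=0\quad\Longrightarrow\quad\hat x\in\Gamma_*:=\Gamma\cap\hat N.\tag{4.6}$$

*(a) implies (b).* By (a), $\Gamma_*$ is the range of an injective map $G$ belonging to a constant linear system with state space $N$. The triples which occur in (4.4) lie in $\Gamma_*$. This system therefore satisfies the chain condition, in any orthonormal basis adapted to the $N_i$. (If $N=\{0\}$, the steps below which concern $N$ are void.)

We repeat the proof of Theorem III-1, with $\mathscr Y$ restricted to $F$-valued processes. A fixed linear splitting gives $\zeta=\zeta_1+\zeta_2$, with $\zeta_1\in\Gamma$ and $\zeta_2\in\hat N$. Proposition III-2, applied in $N$ to $\zeta_2$, gives $\delta$ with null endpoints such that
$$\hat\delta+\zeta\in\Gamma,\qquad\|\hat\delta+\zeta\|\le c\|\zeta\|_{\mathscr Y}.$$
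So $\varphi$ is again continuous, and (3.6) holds for some $\pi$ and all $F$-valued $\zeta\in\mathscr Y$. Testing with $N$-valued arcs $\delta$, we find as before that the projection of $\pi$ on $\hat N$ is $\check q$, for an $N$-valued $q\in\mathscr P^-$.

Write $\pi-\check q=(a_1,a_2,a_3)$. These components take their values in $N^\perp$, $N^\perp$ and $(N^\perp)^m$, and are in $L_{22}$ on each $[0,t]$, $t<T$. Let $r\in\mathscr P^-$ solve the forward equation
$$dr=\big(a_1-\Lambda_1^*(r-a_2)\big)dt+\big(a_3-\Lambda_2^*(r-a_2)\big)\cdot dw,\qquad r_0=0.$$
For $p=q+r$ we have
$$\check p-\pi=\big(-\Lambda_1^*(r-a_2),\ r-a_2,\ -\Lambda_2^*(r-a_2)\big),$$
which is orthogonal to $F$ by (4.5). Hence (3.5) holds when $\zeta$ is $F$-valued. For any other $\zeta$, its left side is $+\infty$. The proof of Theorem IV-1 now applies.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose that (a) is false. Then the first components of the elements of $\Gamma_*$ form a proper subspace $N'$ of $N$. Choose $\lambda\ne0$ in $N$, orthogonal to $N'$. Let $h$ be the indicator of a Borel set which has positive, but not full, measure in every subinterval of $[0,T]$. Impose $x_0=x_T=0$, and put
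$$L(t,z)=h(t)\langle\lambda,y\rangle+\tfrac12|z|^2\qquad\text{for }z=(\xi,y,H)\in\Gamma,$$
with $L=+\infty$ elsewhere. By (4.6), a feasible arc stays in $N'$, so that $\langle\lambda,\dot x\rangle=0$. Thus $x=0$ is optimal. For this arc, (4.1) reads
$$\langle\dot p,\xi\rangle+\langle p-h\lambda,y\rangle+\langle H',H\rangle=0\qquad\text{for all }(\xi,y,H)\in\Gamma.$$
If $p$ is orthogonal to $N_{j-1}$, so are $\dot p$ and the components of $H'$. By (4.4), $p-h\lambda$ is then orthogonal to $N_j$.

Let $i$ be the first index for which $\lambda$ is not orthogonal to $N_i$. By induction, $p$ is orthogonal to $N_{i-1}$. Hence $\langle p,y\rangle=h\langle\lambda,y\rangle$ a.e., for some $y\in N_i$ with $\langle\lambda,y\rangle\neq0$. This is impossible, because $p$ is right-continuous. ∎

*Remark.* When $\Gamma$ is the range of $G$ for a constant system $(A,B,C,D)$ on $V$, condition (a) reads
$$CN\subset N^m+\operatorname{Im}D.$$
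It holds, with no controllability, if $C=0$, or if $n=1$, or if $D$ is injective or surjective. It fails for $dx^1=v\,dt$, $dx^2=x^1dw$.

We made two changes to the dual problem of [7]. The next proposition shows that the half-open interval is needed as soon as the diffusion in $N$ is not fully controlled. The example after it shows the need to restrict $l$ to feasible endpoints.

**PROPOSITION IV-2.** *Suppose that condition (a) of Theorem IV-2 holds, and that some $H\in N^m$ occurs in no triple $(0,y,H)\in\Gamma$. Then there is a problem of type $\Gamma$, with fixed endpoints, having an optimal arc all of whose coextremals satisfy $E\int_0^T|H'|^2dt=\infty$.*

*Proof.* We use the system on $N$ introduced above. There is $\nu\ne0$ in $N^m$ with $D^*\nu=0$. Put $\theta(t)=(T-t)^{-1/2}$, and let $q\in\mathscr P^-$ solve
$$dq=-(A^*q+\theta C^*\nu)\,dt+\theta\nu\cdot dw,\qquad q_0=0.$$
Then $G^*\check q=(0,\bar v)$, where $\bar v=B^*q$. Replacing $\theta$ by $\theta1_{[0,s]}$ gives arcs $q^s\in\mathscr P$. For $t>s$, Gronwall's lemma gives
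$$E|q_t-q^s_t|^2\le c\log\frac{T-s}{T-t}.$$
So $q^s\to q$ in $L_{22}$ as $s\uparrow T$. By (1.1) for $q^s$, $\bar v$ is orthogonal to every $v$ with $x^v_T=0$.

Let $Q$ be a linear map on $\Gamma$ with $QG(\xi,v)=v$. Take $L(z)=\frac12|Qz|^2$ on $\Gamma$, and fix the endpoints to be those of $x^{\bar v}$. By (4.6) and the orthogonality just proved, $x^{\bar v}$ is optimal. If $p$ is coextremal to it, the projection $p^N$ of $p$ on $N$ satisfies $G^*\check p^N=(0,\bar v)$. By (3.1), $p^N=q$. Since $\int_0^T\theta^2dt=\infty$, the assertion follows. ∎

**EXAMPLE IV-1.** Let $n=2$ and $m=1$, and let $L$ be the indicator of the relations $\dot x^1=x^2$, $H=0$. Let $l=-\lambda$ if $x_0=0$ and $x_T=(\lambda w_T,0)$ with $\lambda\in[0,1]$, and $l=+\infty$ otherwise. Assumptions II-1 and II-2 hold.

Along a feasible arc, the distance from $x^1_T$ to $L_2^t$ is $O(T-t)$. The distance from $\lambda w_T$ to $L_2^t$ is $\lambda\sqrt{T-t}$. So $\lambda=0$, and $\inf\Phi=0$. The dual functional of [7] is finite only at $p=0$, where it equals $1$, and that dual problem has a gap. Here $\Psi(0)=0$, in agreement with (4.3).

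## 5. A Pontryagin-Type Principle with Terminal Constraints

We now drop the convexity in the state. Let $U$ be a compact metric space. A control is a pair $(u,v)$, where $u$ is $U$-valued and $v\in L_{22}$ is $\mathbb R^d$-valued. The state satisfies
$$dx=f(x,u,v)\,dt+\sigma(x,u,v)\cdot dw,$$
with $x_0\in L_2^0$ given. We minimize
$$E\int_0^TK(x,u,v)\,dt+l(x_T),$$
where $l$ is an *arbitrary* function from $L_2^T$ into $]-\infty,+\infty]$. It may express almost sure constraints, or constraints on the law of $x_T$.

**ASSUMPTION V-1.** *The functions $f,\sigma,K$ are progressively measurable, continuous in $(x,u,v)$, and $C^1$ in $(x,v)$. They are bounded at $x=v=0$. The derivatives of $f$ and $\sigma$ are bounded, and*
$$|K_x|+|K_v|\le k(1+|x|+|v|).$$
*The matrices $(f_x,f_v,\sigma_x,\sigma_v)$ satisfy (2.1) at every point, with fixed $e_i,\xi_i$ and with bounded measurable functions $v_i(\omega,t,x,u,v)$.*

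An example is the system
$$dx^1=\big(x^2+f^1(x^1,u)\big)dt+\sigma^1(x^1,u)\cdot dw,\qquad dx^2=\big(v+f^2(x,u)\big)dt+\sigma^2(x,u)\cdot dw,$$
with coefficients of the stated regularity.

We use two standard facts. For fixed $u$, the solution is a Lipschitz function of the initial state and of $v$, in mean square. It is also Gâteaux differentiable, and its derivative solves the linearized equation.

Fix a control $(\bar u,\bar v)$, with trajectory $\bar x$.

**PROPOSITION V-1.** *Let Assumption V-1 hold, let $s<t\le T$, and let $z\in L_2^s$. There is $v$ on $[s,t]$, with*
$$\|v-\bar v\|\le c(t-s)^{-\kappa/2}\|z\|,$$
*such that $(\bar u,v)$ steers $\bar x_s+z$ at time $s$ exactly to $\bar x_t$ at time $t$.*

*Proof.* We may suppose that $z\neq0$. We first reach $\bar x_t$ up to a given error $\eta>0$.

Let $F(\lambda,v)=x_t-\bar x_t$, where $x$ starts from $\bar x_s+\lambda z$ under the control $(\bar u,v)$. The linearized systems satisfy the chain condition with uniform bounds. Put $\beta=c(t-s)^{-\kappa/2}\|z\|$. By Proposition III-2 with $\zeta=0$, at each $(\lambda,v)$ there is $v'$, with $\|v'\|\le\beta$, such that the derivative of $F$ in the direction $(1,v')$ is zero.

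The set
$$\Sigma=\{(\lambda,v)\in[0,1]\times L_{22}:\ \|v-\bar v\|\le\beta\lambda,\ \|F(\lambda,v)\|\le\eta\lambda\}$$
is closed and contains $(0,\bar v)$. Ekeland's principle [10], applied to $-\lambda$ on $\Sigma$, gives $(\lambda,v)\in\Sigma$ such that
$$\lambda_1-\lambda\le\frac{|\lambda_1-\lambda|+\|v_1-v\|}{2(1+\beta)}\qquad\text{for all }(\lambda_1,v_1)\in\Sigma.$$
If $\lambda<1$, then $(\lambda+h,v+hv')\in\Sigma$ for small $h>0$, which gives $h\le h/2$. So $\lambda=1$. We have reached the error $\eta$ with $\|v-\bar v\|\le\beta$, and $\beta$ does not depend on $\eta$.

Now let $t_i=t-2^{-i}(t-s)$. Apply this construction successively on the intervals $[t_i,t_{i+1}]$, so that the error at $t_i$ is at most $2^{-i\kappa}\|z\|$. The correction on $[t_i,t_{i+1}]$ has norm at most $c\,2^{-i\kappa/2}\beta$. The corrections therefore add up to an element of $L_{22}$ with the required bound. By continuity of the trajectory in mean square, $x_t=\bar x_t$. ∎

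For $p\in\mathscr P^-$ we put
$$\mathscr H(x,u,v)=\langle p,f(x,u,v)\rangle+\langle H',\sigma(x,u,v)\rangle-K(x,u,v).$$
Derivatives written without arguments are taken at $(\bar x,\bar u,\bar v)$. The symbols $G$ and $x^v$ refer to the linearization at this point.

**THEOREM V-1.** *Let Assumption V-1 hold, and let $(\bar u,\bar v)$ be optimal, with finite cost. Then exactly one $p\in\mathscr P^-$ satisfies*
$$dp=-\mathscr H_x\,dt+H'\cdot dw+dM,\qquad\mathscr H_v=0.\tag{5.1}$$
*It has the following properties.*

(a) *Almost everywhere, $(\bar u,\bar v)$ maximizes $\mathscr H(\bar x,u,v)$ among the pairs $(u,v)$ such that $\sigma(\bar x,u,v)=\sigma(\bar x,\bar u,\bar v)$.*

(b) *If the set $\{(f,\sigma,K+r)(x,u,v):u\in U,\ r\ge0\}$ is convex for every $(\omega,t,x,v)$, then almost everywhere*
$$\mathscr H(\bar x,\bar u,\bar v)=\max_{u\in U}\mathscr H(\bar x,u,\bar v).$$

(c) *If $x^\varepsilon$ is the trajectory of $(\bar u,v^\varepsilon)$, where $v^\varepsilon=\bar v+\varepsilon v+o(\varepsilon)$ in $L_{22}$, then*
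$$\liminf_{\varepsilon\downarrow0}\frac{l(x_T^\varepsilon)-l(\bar x_T)}\varepsilon+\lim_{t\uparrow T}E\langle p_t,x^v_t\rangle\ge0.$$
*If $l$ has a Fréchet gradient $g$ at $\bar x_T$, then $p\in\mathscr P$ and $p_T=-g$.*

*Proof.* Let $s<T$, and let $v\in L_{22}$ on $[0,s]$ satisfy $x^v_s=0$. The control $(\bar u,\bar v+\varepsilon v)$ produces an error $o(\varepsilon)$ at time $s$. By Proposition V-1, this error can be removed on $[s,T]$ at a cost $o(\varepsilon)$. The terminal state, and hence $l$, is then unchanged. Optimality, for both signs of $\varepsilon$, gives
$$E\int_0^s\big(\langle K_x,x^v\rangle+\langle K_v,v\rangle\big)d\tau=0.$$
Proposition III-3 provides a unique $p$ on $[0,s[$ with $G^*\check p=(K_x,K_v)$, which is (5.1). These arcs agree as $s$ varies, and define $p\in\mathscr P^-$.

Next fix $s<t<T$. Let $(u^\varepsilon,v^\varepsilon)$ be controls on $[0,s]$ whose trajectories satisfy
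$$\sup_{\tau\le s}\|x^\varepsilon_\tau-\bar x_\tau\|=O(\varepsilon).\tag{5.2}$$
Extend them by Proposition V-1 on $[s,t]$, and by $(\bar u,\bar v)$ afterwards. The arc $x^\varepsilon-\bar x$ vanishes at $0$ and on $[t,T]$. By (1.1), (5.1) and optimality,
$$E\int_0^t\big[\mathscr H(x^\varepsilon,u^\varepsilon,v^\varepsilon)-\mathscr H(\bar x,\bar u,\bar v)-\langle\mathscr H_x,x^\varepsilon-\bar x\rangle\big]d\tau\le0.\tag{5.3}$$

Let $\tilde v^\varepsilon$ equal $\bar v$ on $[0,s]$ and $v^\varepsilon$ on $]s,t]$. Then $(x^\varepsilon,\tilde v^\varepsilon)-(\bar x,\bar v)=O(\varepsilon)$ in $L_{22}$. The gradient of $\mathscr H$ in $(x,v)$ is continuous in $(x,v)$ and bounded by
$$c\,(1+|p|+|H'|+|x|+|v|).\tag{5.4}$$
With $u=\bar u$, it therefore defines a continuous map of $L_{22}$ into itself on $[0,t]$. Since $\mathscr H_v=0$, the expression (5.3) with $(\bar u,\tilde v^\varepsilon)$ in place of $(u^\varepsilon,v^\varepsilon)$ is $o(\varepsilon)$. Subtracting, we obtain
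$$E\int_0^s\big[\mathscr H(x^\varepsilon,u^\varepsilon,v^\varepsilon)-\mathscr H(x^\varepsilon,\bar u,\bar v)\big]d\tau\le o(\varepsilon).\tag{5.5}$$

To prove (a), let $(u,v)$ be a control with $\sigma(\bar x,u,v)=\sigma(\bar x,\bar u,\bar v)$, such that $v-\bar v$ and $f(\bar x,u,v)-f(\bar x,\bar u,\bar v)$ are bounded. Use $(u,v)$ on $[\tau_0,\tau_0+\varepsilon]\subset[0,s]$, and $(\bar u,\bar v)$ on the rest of $[0,s]$. Gronwall's lemma gives (5.2). By (5.4), replacing $x^\varepsilon$ by $\bar x$ in (5.5) makes an error $O(\varepsilon^{3/2})$. Lebesgue's differentiation theorem then gives
$$E\big[\mathscr H(\bar x,u,v)-\mathscr H(\bar x,\bar u,\bar v)\big]\le0\qquad\text{at almost every time }\tau_0<s.$$
If (a) failed on a set of positive measure, measurable selection would give a control of this kind for which the difference is nonnegative, and positive on a set of positive measure. For $s$ close to $T$ this is a contradiction.

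To prove (b), let $u$ be any $U$-valued process. Let $x^\varepsilon$ solve, on $[0,s]$, the equation whose coefficients are $(1-\varepsilon)$ times those of $(\bar u,\bar v)$ plus $\varepsilon$ times those of $(u,\bar v)$. Then (5.2) holds. By convexity and measurable selection, $x^\varepsilon$ is the trajectory of a control $(u^\varepsilon,\bar v)$ whose running cost is at most the same combination of the two running costs. Dividing (5.5) by $\varepsilon$ and passing to the limit, we get
$$E\int_0^s\big[\mathscr H(\bar x,u,\bar v)-\mathscr H(\bar x,\bar u,\bar v)\big]d\tau\le0.$$
As $u$ and $s$ are arbitrary, (b) follows.

Finally, (1.1) and (5.1) give
$$\lim_{t\uparrow T}E\langle p_t,x_t^v\rangle=E\int_0^T\big(\langle K_x,x^v\rangle+\langle K_v,v\rangle\big)dt.$$
The right side is the derivative of the running cost in the direction $v$, which proves the inequality in (c). If $l$ has the gradient $g$, this derivative equals $-E\langle g,x^v_T\rangle$ for every $v$. Then (3.4), with $a=K_x$ and $\eta=-g$, shows that $b^\eta=K_v$. By uniqueness, $p=p^\eta$. ∎

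Like the principle of [7], Theorem V-1 is of first order. We do not obtain the second-order condition of [19] for nonconvex changes of the diffusion. Our last example shows that the unconstrained component $v$ cannot simply be omitted.

**EXAMPLE V-1.** Let $n=m=1$, and let the filtration be generated by $w$. Put $X_t=\int_0^tw\,d\tau$ and $\bar u=\operatorname{sign}X$. Consider
$$dx=u\,dt,\quad|u|\le1,\quad x_0=0,\quad x_T=\int_0^T\bar u\,dt,\qquad K=1+u\tanh X.$$

The only feasible control is $\bar u$. Indeed, let $u$ be feasible, put $\delta_t=\int_0^t(u-\bar u)\,d\tau$, and let $0<\eta<T-t$. Given $\mathscr F_t$, there is a positive probability that $X>0$ on $[t+\eta,T]$. On that event $0=\delta_T\le\delta_t+2\eta$. So $\delta_t\ge-2\eta$ a.s., and in the same way $\delta_t\le2\eta$. Hence $\delta=0$, and $\bar u$ is optimal.

A Pontryagin principle would give a constant $\lambda\ge0$ and a continuous local martingale $p$ on $[0,T[$, not both zero, such that $\bar u$ maximizes $pu-\lambda K$. This implies
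$$pX\ge\lambda X\tanh X\ge0.$$
The pair $(X,w)$ does not return to the origin [17]. The positive zeros of $X$ are therefore isolated, $X$ changes sign at each of them, and $p$ vanishes there. From one such zero to the next, $p$ is a local martingale starting from $0$, with a sign which is known at the start. So it vanishes on that interval. By Blumenthal's zero–one law and symmetry, the zeros of $X$ accumulate at $0$. Hence $p=0$ on $[0,T[$, and then $\lambda=0$.
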